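# Optimal Teaching for Online Perceptrons with Bounded Training Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a teacher must bring an online perceptron close to a target model without knowing where the perceptron starts. Zhang, Ohannessian, Sen, Alfeld and Zhu showed that three training items suffice. Their teacher knows the learning rate, is told about every update, and uses very large items. They asked what happens when the items are bounded or the learning rate is unknown. This paper determines the teaching dimension up to absolute constant factors for every norm bound, every dimension $d\ge2$ and every accuracy $\epsilon\le1/4$, both with and without feedback. The teacher needs only a lower bound on the learning rate. Feedback saves at most a factor of order $\sqrt d$, and this factor is attained. Three items suffice without feedback, at a norm that is smaller than before by a factor of order $1/\sqrt\epsilon$ and is optimal up to a constant. We also find the leading constants in three limiting regimes.

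## 1 Introduction

Optimal teaching asks for the fewest training items that lead a given learner to a given model. It has been studied for batch learners [4, 6, 8] and for sequential learners [7, 9, 10, 15], and is closely related to online data poisoning [14]. Our learner is the homogeneous online perceptron [13].

**Algorithm 1** Online Perceptron

1. Start from $w_0\in\mathbb R^d$, with learning rate $\eta>0$.
2. On item $(x_t,y_t)$, if $y_t\langle w_{t-1},x_t\rangle\le0$, *update*: $w_t=w_{t-1}+\eta y_tx_t$.
3. Otherwise keep $w_t=w_{t-1}$.

The closest earlier result is Theorem 2 of Zhang et al. [15]. There the teacher knows $\eta$ and a bound $\|w_0\|\le b$, and observes which items cause updates. It reaches cosine at least $1-\epsilon$ with the target using three items, of norm up to $2\sqrt2\,b/(\eta\epsilon)$.

We require $\|x_t\|\le R$ and tell the teacher only that $\|w_0\|\le b$ and $\eta\ge\eta_0$. With logarithms to base two, put

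$$B=\frac{b}{\eta_0R},\qquad \Lambda=\log\Big(2+\frac{\min\{1,B^2/d\}}{\epsilon}\Big).$$

The main results (Theorems 2 and 3) say that the optimal number of items is

$$\Theta\Big(1+\min\Big\{\frac{B^2}{\epsilon},\ B\sqrt d+d\Lambda\Big\}\Big)\quad\text{without feedback,}$$

$$\Theta\Big(1+\min\Big\{\frac{B^2}{\epsilon},\ B+d\Lambda\Big\}\Big)\quad\text{with feedback.}$$

The hidden constants are absolute. The setting of [15] is the limit $B\to0$, where both quantities equal three (Theorem 1).

Bounded items have been considered for gradient learners whose state is known to the teacher [7, 9, 14]. For gradient learners with a hidden state, Liu et al. [10] use $\tilde O(d^2\log^2(1/\epsilon))$ sign queries. Their queries leave the learner unchanged, and their teacher knows the exact norm of its weights. Neither assumption is made here. To our knowledge, matching bounds for the present problem were not known.

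The proofs borrow several ideas. Displacing the learner along the target boundary and then cancelling the displacement is the device of [15]. Repeating it produces a zigzag like those in slow-convergence examples for the perceptron, e.g. [1]. Lemma 3 uses Kashin's theorem [5] and resembles the iteration of Lyubarskii and Vershynin [11]. Lemma 5 adapts the dimension coupling of Chen, Hassani and Karbasi [3]. The lower bounds combine Novikoff's norm estimate [12] with standard orthogonality, volume and averaging arguments.

## 2 Approximate Teaching with Three Items

Throughout, $d\ge2$, $0<\epsilon\le1/4$, $B>0$, and the target $w^*$ is a unit vector. As in [15], labels must satisfy $y=\operatorname{sign}\langle w^*,x\rangle$, with $\operatorname{sign}(0)=-1$.

**Definition 1.** *A **teaching strategy** is a deterministic rule that is told which earlier items caused updates, and then either stops or chooses a correctly labeled item with $\|x\|\le R$. It is **oblivious** if it is a fixed sequence of items. It **succeeds** if, whenever $\|w_0\|\le b$ and $\eta\ge\eta_0$, the final weight is nonzero and has cosine at least $1-\epsilon$ with $w^*$.*

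**Definition 2.** *The **$\epsilon$-approximate teaching dimension** $TD_\epsilon$ is the least worst-case length of a successful strategy. The least length of a successful oblivious strategy is $TD^{obl}_\epsilon$.*

We first normalize. Call the weight divided by $\eta R$ the *state* $w$, and call $z=yx/R$ a *move*. The available moves are exactly the vectors with $\|z\|\le1$ and $\langle z,w^*\rangle\ge0$. The learner becomes

$$w\leftarrow w+z\quad\text{if }\langle w,z\rangle\le0 .$$

The possible initial states form the ball of radius $B$, whether the teacher knows that $\eta=\eta_0$ or only that $\eta\ge\eta_0$. All our bounds therefore hold in both cases. A move $z$ raises $\|w\|^2$ by at most $\|z\|^2$, so

$$\|w_T\|^2\le B^2+T. \tag{1}$$

Write $w=hw^*+v$ with $v\perp w^*$, and call $h$ the *height*. The height never decreases. Let $n=d-1$ and $\sigma=\sqrt{\epsilon(2-\epsilon)}$, so that $\epsilon\le\sigma^2\le2\epsilon$ and $\sigma<2/3$. The goal is to end at a nonzero point of the closed cone

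$$\mathcal C=\{w: h\ge0,\ \|v\|\le\sigma\|w\|\},$$

whose half-angle is below $45^\circ$. It is enough to have $h>0$ and $\|v\|\le\sigma h$. The letter $e$ always denotes a unit vector orthogonal to $w^*$.

**Theorem 1.** *For all parameters, $TD^{obl}_\epsilon\ge TD_\epsilon\ge3$. If $R\ge 2b/(\eta_0\sqrt\epsilon)$, then $TD^{obl}_\epsilon=TD_\epsilon=3$.*

*Proof.* We begin with the construction. The hypothesis says $2B\le\sqrt\epsilon$. With $A=1/\sqrt2$, play

$$z_1=Be,\qquad z_2=-Ae,\qquad z_3=A(e+w^*).$$

Whether or not $z_1$ causes an update, $\langle w_1,e\rangle\in[0,B]$, $\|w_1\|\le\sqrt2B$, and the height is at most $B$. Hence $z_2$ causes an update. So does $z_3$, because $\langle w_2,z_3\rangle\le A(2B-A)<0$. Thus $w_3=Aw^*+w_1$ with $\|w_1\|\le2BA\le\sigma A$, which is a nonzero point of $\mathcal C$.

The lower bound of three is from [15]; we give a proof for our setting. Suppose two moves suffice, padding with zero moves if needed. Let $p=z_1$ if $z_1\neq0$, and $p=w^*$ otherwise. On $U=\{\|w\|\le B:\langle w,p\rangle>0\}$, the first move changes nothing and always gets the same reply. All of $U$ therefore receives the same second move $z$.

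The set $U$ contains arbitrarily short vectors outside $\mathcal C$, and these must be updated into $\mathcal C$. So $z\neq0$ and $z\in\mathcal C$. Choose a unit vector $u\perp z$ with $\langle u,p\rangle\ge0$. Since the half-angle is below $45^\circ$, $u\notin\mathcal C$.

For small $s>0$, the vector $q=w^*+sp$ has positive inner product with both $p$ and $z$. For small $t>0$, so does $u+tq$, and $u+tq\notin\mathcal C$. A small positive multiple of $u+tq$ is an initial state that never moves, a contradiction. □

Some restriction on $\epsilon$ is needed for the lower bound, although [15] states none. If $d=2$ and $B$ is small, the two moves $e/2$ and $(w^*-e)/2$ bring every initial state within angle $45^\circ+O(B)$ of $w^*$.

## 3 Approximate Teaching without Feedback

We now allow any norm bound $R$, and ask for one sequence that teaches every learner.

**Theorem 2.** *With absolute implied constants,*

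$$TD^{obl}_\epsilon=\Theta\big(1+\min\{B^2/\epsilon,\ B\sqrt d+d\Lambda\}\big).$$

The construction is built from three routines, which center one coordinate, raise the height, and shrink $v$. For $0<s\le1$, a *fold of size $s$ along $e$* is the pair of moves $se,-se$. It changes only the coordinate $a=\langle w,e\rangle$, which becomes

$$f_s(a)=\begin{cases}a-s,&a>0,\\ a,&-s\le a\le0,\\ a+s,&a<-s.\end{cases} \tag{2}$$

We write $\log_+x=\max\{\log x,0\}$.

**Lemma 1 (centering).** *Let $r>0$ and $0<\mu\le1$. A fixed sequence of $O(1+r+\log_+(\min\{1,r\}/\mu))$ moves parallel to $e$ takes every $\langle w,e\rangle\in[-r,r]$ into $[0,\mu]$.*

*Proof.* Suppose $|a|\le\rho$ and let $s=\min\{1,\rho/2\}$. By (2), $|f_s(a)|\le\max\{s,\rho-s\}=\rho-s$. So each fold lowers the bound $\rho$ by one if $\rho\ge2$, and halves it otherwise. Start with $\rho=r$ and fold until $\rho\le\mu$. Then play $\mu e$. □

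**Lemma 2 (lifting).** *Let $r,H>0$ and $0<\delta\le1/8$. A fixed sequence of at most*

$$\frac{H(H+2r+2/\delta)}{1-4\delta}+O\big(r+\log(1/\delta)\big)$$

*moves takes every state with $|h|\le r$ and $\|v\|\le r$ to a state with $H\le h\le H+r+2$ and $\|v\|\le(1+\delta)r$.*

*Proof.* Play $\lceil r\rceil$ copies of $w^*$, after which $0\le h\le r+1$. Apply Lemma 1 with $\mu=\delta\min\{1,r\}$. Now $a=\langle w,e\rangle\in[0,\delta]$ and $\|v\|\le(1+\delta)r$. The remaining moves will translate all these states by the same multiple of $w^*$.

Put $s=1-\delta$ and $\gamma=s^2/2-s\delta$, so that $1-4\delta\le2\gamma\le1$. Define

$$g_0=r+1/\delta,\qquad g_{j+1}=g_j+\gamma/g_j,\qquad z_j=(-1)^jse+(\gamma/g_j)w^*.$$

These are valid moves, since $\gamma/g_j\le\delta/2$. Let $N$ be the least even integer with $g_N\ge g_0+H$, and play

$$-\tfrac s2e,\quad z_0,\ \dots,\ z_{N-1},\quad \tfrac s2e .$$

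We check that every move causes an update. The first does because $a\ge0$. Suppose that just before $z_j$ the $e$-coordinate is $a-(-1)^js/2$ and the height is at most $g_j$, as holds for $j=0$. Then

$$\langle w,z_j\rangle\le s\delta-s^2/2+\gamma=0 .$$

So $z_j$ causes an update, and the supposition holds for $j+1$. The last move causes an update because $a-s/2<0$.

The moves sum to $(g_N-g_0)w^*$, and $H\le g_N-g_0\le H+\delta$. Finally, $g_{j+1}^2\ge g_j^2+2\gamma$ gives $N\le H(H+2g_0)/(2\gamma)+2$. □

For an orthonormal basis $E$, write $\|v\|_E=\sum_{u\in E}|\langle v,u\rangle|$. We use the following published result.

**Kashin's theorem** ([5]; see [2, Lecture 4]). *There is an absolute constant $\kappa\in(0,1]$ such that, for every $n$, the space $\mathbb R^n$ has orthonormal bases $E,F$ with $\|v\|_E+\|v\|_F\ge\kappa\sqrt n\,\|v\|$ for all $v$.*

**Lemma 3 (shrinking).** *Let $r,\rho>0$. A fixed sequence of*

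$$O\big(n+r\sqrt n+n\log_+(\min\{r,\sqrt n\}/\rho)\big)$$

*moves orthogonal to $w^*$ takes every state with $\|v\|\le r$ to a state with $\|v\|\le\rho$.*

*Proof.* Take Kashin's bases $E,F$ of $(w^*)^\perp$. Let $t=(\kappa/6)\min\{r,\sqrt n\}$ and $s=t/\sqrt n\le1$. Fold with size $s$ along each vector of $E$, obtaining $v'$. Then do the same for $F$, obtaining $v''$.

By (2), $f_s(a)^2\le a^2-2s|a|+2s^2$ and $|f_s(a)-a|\le s$. Therefore

$$\|v'\|^2\le\|v\|^2-2s\|v\|_E+2ns^2,\qquad \|v''\|^2\le\|v'\|^2-2s\|v'\|_F+2ns^2,$$

and $\|v'\|_F\ge\|v\|_F-\sqrt n\,\|v'-v\|\ge\|v\|_F-ns$. Together with Kashin's theorem, these give

$$\|v''\|^2\le\|v\|^2-2\kappa t\|v\|+6t^2 .$$

The right side is convex in $\|v\|\in[0,r]$, and is largest at $r$ because $2\kappa t\le r$. Since $6t\le\kappa r$, it is at most $r^2-\kappa tr\le(r-\kappa t/2)^2$.

Thus $4n$ moves replace the bound $r$ by $r-(\kappa^2/12)\min\{r,\sqrt n\}$. Repeat with the new bound. It falls to $\sqrt n$ or less in $O(1+r/\sqrt n)$ rounds, and decreases geometrically afterwards. □

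The next lemma holds even when feedback is available.

**Lemma 4.** *A successful strategy of worst-case length $T$ satisfies*

$$T\ge B, \tag{3}$$

$$T\ge\min\{n,\ B^2(\sigma^{-2}-1)\}, \tag{4}$$

$$T+\tfrac n2\log(1+T/B^2)\ge n\log(1/\sigma). \tag{5}$$

*Consequently $T=\Omega(\min\{B^2/\epsilon,\ B+d\Lambda\})$.*

*Proof.* From the state $-Bw^*$ the height must become positive, and each move adds at most one to it. This is (3). For the other bounds, note that (1) forces every final state to satisfy

$$\|v\|\le\sigma\sqrt{B^2+T}. \tag{6}$$

Suppose $T<n$, and run the strategy from the state $0$. Some unit vector $u$ is orthogonal to $w^*$ and to all moves of this run. By induction, the run from $Bu$ has the same replies and the same moves. Its final state has $\|v\|\ge B$, and (6) gives (4).

Next consider the initial states of height zero, an $n$-dimensional ball of radius $B$. There are at most $2^T$ complete reply sequences, and each determines the total displacement of the learner. By (6), the initial states with a given reply sequence lie in an $n$-dimensional ball of radius $\sigma\sqrt{B^2+T}$. Comparing volumes gives $B^n\le2^T\sigma^n(B^2+T)^{n/2}$, which is (5).

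For the last claim, let $\beta=\min\{1,B^2/d\}$.

**Case 1:** $\beta\le4\epsilon$. Then $\Lambda\le\log6$, and (4) gives $T=\Omega(\min\{B^2/\epsilon,d\Lambda\})$.

**Case 2:** $\beta>4\epsilon$. We have $1+T/B^2\le(1+T/n)/\beta$ and $\frac n2\log(1+T/n)\le T$. So (5) gives $T\ge\frac n4\log\frac{\beta}{2\epsilon}=\Omega(d\Lambda)$.

In both cases, combining with (3) proves the claim. □

*Proof of Theorem 2.* We give two sequences, both using Lemma 2 with $r=B$ and $\delta=1/8$.

The first lifts to $H=2B/\sigma$ and stops. It ends with $\|v\|\le2B\le\sigma h$, and has length $O(1+B^2/\epsilon)$.

The second lifts to $H=\sqrt n$, which takes $O(n+B\sqrt n)$ moves. It then applies Lemma 3 with $r=2B$ and $\rho=\sigma\sqrt n$, and so ends with $\|v\|\le\sigma h$. Since $\log_+(\min\{2B/\sqrt n,1\}/\sigma)=O(\Lambda)$, its length is $O(B\sqrt d+d\Lambda)$. The shorter of the two sequences proves the upper bound.

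For the lower bound, let $z_1,\dots,z_T$ be a successful sequence. For $u$ uniform on the unit sphere of $(w^*)^\perp$, define

$$m_d=\mathbb E\max\{\langle u,e\rangle,0\}\le\frac1{2\sqrt n}.$$

By averaging, some such $u$ satisfies $\sum_t\max\{-\langle u,z_t\rangle,0\}\le m_dT$. Start the learner at $Bu$. Whichever moves cause updates, $\langle w_T,u\rangle\ge B-m_dT$. By (6),

$$B-m_dT\le\sigma\sqrt{B^2+T}. \tag{7}$$

As $\sigma<2/3$, this implies $B/3\le T/(2\sqrt n)+\sigma\sqrt T$. Hence $T\ge\min\{B\sqrt n/3,\ B^2/(36\sigma^2)\}$. Combining this with Lemma 4 and $T\ge3$ finishes the proof. □

Lemma 4 also shows that the norm in Theorem 1 has the optimal order. If $T=3$, then (3) and (5) give $B\le8\sqrt{12}\,\sigma$, that is, $R=\Omega(b/(\eta_0\sqrt\epsilon))$.

## 4 Approximate Teaching with Feedback

In this section the learner reports its updates, as in [15].

**Theorem 3.** *With absolute implied constants,*

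$$TD_\epsilon=\Theta\big(1+\min\{B^2/\epsilon,\ B+d\Lambda\}\big).$$

In particular $TD^{obl}_\epsilon/TD_\epsilon=O(\sqrt d)$, and this order is attained when $\epsilon=1/4$ and $B\ge d$.

Locating the state to within $\sqrt d$ would take about $d\log(B/\sqrt d)$ replies, which is too many when, say, $B=d$. Our teacher instead learns only a direction. It then turns the state toward $w^*$ without ever learning its length.

**Lemma 5 (finding a direction).** *Let $V$ be $\mathbb R^d$ or $(w^*)^\perp$, and let $0<\delta\le1$. Using $O(d\log(2/\delta))$ moves in $V$, of total norm at most one, the teacher can find a unit vector $u\in V$ such that the resulting state has projection $au+q$ on $V$, with $q\perp u$ and $\|q\|\le\delta(1+|a|)$.*

*Proof.* The procedure makes a number $Q$ of probes that is fixed in advance. Let $\mu=\delta/(2\sqrt d)$. To *probe* a unit vector $\zeta\in V$, play one of $\pm(\mu/Q)\zeta$ that is a valid move.

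Let $p$ be the projection on $V$ of the state after all probes. Every intermediate state is within $\mu$ of the final one. So each reply certifies either that $\zeta$ is *low*, meaning $\langle p,\zeta\rangle\le\mu$, or that it is *high*, meaning $\langle p,\zeta\rangle\ge-\mu$.

Consider a plane $P\subseteq V$, and let $p_P$ be the projection of $p$ on it. One probe yields a semicircle in $P$ with a low endpoint and a high endpoint. Probing the midpoint halves the arc and preserves this property. After $1+\lceil\log(\pi/\phi)\rceil$ probes the endpoints are within $\phi$ of each other, and the low endpoint $g$ satisfies

$$|\langle p,g\rangle|\le\mu+\phi\|p_P\|. \tag{8}$$

Start with an orthonormal basis of $V$. In round $k=1,2,\dots$, pair up the current vectors, carrying over any unpaired one. In the plane of each pair, find $g$ as above with $\phi_k=\delta2^{-k-1}$. Set $g$ aside, and replace the pair by a unit vector of that plane orthogonal to $g$. Stop when one vector $u$ remains. Round $k$ has at most $2d/2^k$ pairs, so

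$$Q=O\Big(\sum_{k\ge1} d\,2^{-k}\big(k+\log(2/\delta)\big)\Big)=O(d\log(2/\delta)).$$

The vectors set aside form an orthonormal basis of $V\cap u^\perp$, and the planes of any one round are mutually orthogonal. Write $p=au+q$. By (8) and the triangle inequality in $\ell_2$,

$$\|q\|\le\mu\sqrt d+\|p\|\Big(\sum_k\phi_k^2\Big)^{1/2}\le\frac\delta2\big(1+|a|+\|q\|\big).$$

Since $\delta\le1$, the claim follows. □

*Proof of Theorem 3.* Theorem 2 gives the upper bound $O(1+B^2/\epsilon)$. It also gives $O(d\Lambda)$ when $B\le\sqrt d$. So assume $B>\sqrt d$, in which case $\Lambda=\log(2+1/\epsilon)$. We construct a strategy of length $O(B+d\Lambda)$.

First apply Lemma 2 with $r=B$, $H=1$ and parameter $1/8$. This takes $O(B)$ moves and leaves $h\ge1$ and $\|v\|\le2B$.

Next apply Lemma 5 with $V=(w^*)^\perp$ and $\delta=\sigma/4$, which takes $O(d\Lambda)$ moves. Now $v=a_0u+q$, where $\|q\|\le\delta(1+|a_0|)$ and $|a_0|\le M:=\lceil2B+1\rceil$.

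Play $M$ copies of $(w^*-u)/2$, followed by $M$ copies of $(w^*+u)/2$. Let $a$ denote the current $u$-coordinate. We claim that afterwards

$$h\ge(1+|a_0|)/2. \tag{9}$$

**Case 1:** $a_0\ge0$. A move of the first block causes an update exactly when $h-a\le0$. Each update raises $h-a$ by one and preserves $h+a$. After this block, therefore, $h-a\ge0$ and $h+a\ge1+a_0$. This gives (9), and the second block cannot lower $h$.

**Case 2:** $a_0<0$. The first block causes no update. The argument of Case 1 applies to the second block, with $-u$ in place of $u$.

In both cases $q$ is unchanged and $|a|\le2M$. Finally, use Lemma 1 along $u$ to bring $a$ into $[0,\delta]$, in $O(B+\Lambda)$ moves. By (9),

$$\|v\|\le\delta+\delta(1+|a_0|)\le4\delta h=\sigma h,$$

so the strategy succeeds. The matching lower bound is Lemma 4 together with $TD_\epsilon\ge3$. □

## 5 Approximate Teaching in Limiting Regimes

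Each term in Theorems 2 and 3 dominates in some limit, and there the constants can be sharpened. The constant $m_d$ of Section 3 equals $\Gamma(\frac{d-1}2)/\big(2\sqrt\pi\,\Gamma(\frac d2)\big)$, so $1/m_d\sim\sqrt{2\pi d}$.

**Theorem 4.**

*(a) If $\epsilon\to0$, $B^2/\epsilon\to\infty$ and $d\ge B^2/(2\epsilon)$, then both $TD_\epsilon$ and $TD^{obl}_\epsilon$ equal $(1+o(1))B^2/(2\epsilon)$.*

*(b) If $d,B$ are fixed and $\epsilon\to0$, then both equal $\frac{d-1}2\log\frac1\epsilon+O\big(\log^{2/3}\frac1\epsilon\big)$.*

*(c) If $d,\epsilon$ are fixed and $B\to\infty$, then $TD_\epsilon=B+O(\log B)$ and*

$$\frac{1-\sigma}{m_d}-o(1)\le\frac{TD^{obl}_\epsilon}{B}\le1+\frac1{m_d}+o(1).$$

*In (b) and (c), the implied constants depend on the fixed parameters.*

*Proof.* **(a)** Fix $\delta$, and apply Lemma 2 with $r=B$ and $H=(1+\delta)B/\sigma$. The sequence succeeds. Since $H\to\infty$ and $B=o(H)$, its length is at most $(1+o(1))H^2/(1-4\delta)$. Now use $\sigma^2\sim2\epsilon$ and let $\delta\to0$. The lower bound is (4).

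**(b)** Let $L=\log(1/\sigma)=\frac12\log\frac1\epsilon+O(1)$. Put $H=L^{1/3}$ and $\tau=(B+2+n)/H$; we may assume $\tau\le1/2$. Lift to height $H$ by Lemma 2 with $r=B$ and $\delta=1/8$. Then use Lemma 1 to bring every coordinate of $v$, in a fixed orthonormal basis, into $[0,1/2]$. This takes $O(L^{2/3})$ moves.

We treat the coordinates in turn, keeping $h\in[H,(1+\tau)H]$. Suppose $a=\langle w,e\rangle$ is known to lie in an interval $[c-\ell,c+\ell]$ containing $0$; initially $\ell=1/4$. Replacing $e$ by $-e$ if necessary, assume $c\le0$. Play

$$z=\ell e+(\ell|c|/H)\,w^* .$$

An update occurs exactly when $a\le ch/H$, and this threshold lies in $[(1+\tau)c,c]$. Whether or not it occurs, the new coordinate lies in $[(1+\tau)c,\ c+\ell]$. This interval contains $0$ and has half-length at most $(1+\tau)\ell/2\le3\ell/4$.

The height gained while treating one coordinate is at most $\sum\ell^2/H\le1$, so the bound on $h$ persists. After $\lceil L/(1-\log(1+\tau))\rceil=L+O(L^{2/3})$ moves we have $|a|\le\sigma$. When all $n$ coordinates are done, $\|v\|\le\sigma\sqrt n\le\sigma h$.

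Conversely, (5) with $T=O(L)$ gives $T\ge nL-O(\log L)$.

**(c)** We first give a finishing sequence. For $r\ge1$, all states with $h\ge-r$ and $\|v\|\le r$ can be taught obliviously in $O(r)$ moves. Indeed, the sequence of Lemma 2 with $H=1$ and $\delta=1/8$ has $O(r)$ moves, so it leaves $\|v\|=O(r)$. It also leaves $h\ge1$: by the lemma if $h\le r$ initially, and by monotonicity otherwise. Lemma 3 with $\rho=\sigma$ then completes the teaching.

With feedback, apply Lemma 5 with $V=\mathbb R^d$ and $\delta=1/B$, where $B\ge2$. After $O(\log B)$ moves the state is $au+q$, with $|a|\le B+1$ and $\|q\|\le2$. Choose the sign of $u$, and a vector $e$, so that $u$ is a nonnegative combination of $w^*$ and $e$. Repeat the move $u$ until it causes no update, and then do the same with $-e$.

**Case 1:** $a\le0$. The first loop takes at most $B+3$ moves and leaves $\|w\|\le3$. The second takes $O(1)$ moves.

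**Case 2:** $a>0$. The first loop takes one move, and we have $h\ge-2$ and $\langle w,e\rangle\in[-2,B+1]$. The second loop takes at most $B+3$ moves and leaves $\|v\|\le4$.

In both cases the finishing sequence needs $O(1)$ moves. With (3), this gives $TD_\epsilon=B+O(\log B)$.

Without feedback, fix $\delta\in(0,1/2)$. There are unit vectors $\zeta_1,\dots,\zeta_N\perp w^*$ with

$$\frac1N\sum_i\max\{-\langle v,\zeta_i\rangle,0\}\ge(1-\delta)m_d\|v\|\quad\text{for all }v\perp w^*.$$

To obtain them, sample uniformly and apply the law of large numbers on a finite $(\delta m_d/2)$-net of the unit sphere. This suffices because the left side is positively homogeneous and 1-Lipschitz in $v$.

The move $\zeta_i$ changes $\|v\|^2$ by at most $1-2\max\{-\langle v,\zeta_i\rangle,0\}$, and $v$ drifts by at most $N$ during one pass through the list. So a pass takes $v$ to a vector $v'$ with

$$\|v'\|^2\le\|v\|^2-2(1-\delta)m_dN\|v\|+3N^2 .$$

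By convexity, it replaces a bound $\|v\|\le r$ by $r-(1-2\delta)m_dN$, whenever $r$ exceeds a constant $r_0$ independent of $B$. Hence $B/((1-2\delta)m_d)+O(1)$ moves give $\|v\|\le r_0$. Append $\lceil B\rceil$ copies of $w^*$ and the finishing sequence, and let $\delta\to0$.

The lower bound follows from (7) with $T=O(B)$. □

## 6 Discussions

Theorems 2 and 3 answer the question of [15] about norm constraints, up to absolute constants. An unknown learning rate costs exactly as much as the smallest rate the teacher must allow for. Feedback changes the order of the teaching dimension only by replacing the term $B\sqrt d$ with $B$. For small $\epsilon$ and large $d$, the factor saved as $B\to\infty$ is about $\sqrt{2\pi d}$.

Several questions remain. Lemma 3 relies on Kashin's bases, whose existence is proved probabilistically, and explicit sequences of the same length would be of interest. Like the construction in [15], ours use items on the target boundary, so one may ask how the answer changes when every item must have a prescribed margin. Finally, our lower bounds concern teachers that always succeed, and we have not treated randomized teachers that may fail with small probability.

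## References

[1] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

[3] L. Chen, H. Hassani, and A. Karbasi. Near-optimal active learning of halfspaces via query synthesis in the noisy setting. *AAAI*, 2017.

[4] S. Goldman and M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

[5] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41(2):334–351, 1977.

[6] A. Kumar, H. Zhang, A. Singla, and Y. Chen. The teaching dimension of kernel perceptron. *AISTATS*, 2021.

[7] L. Lessard, X. Zhang, and X. Zhu. An optimal control approach to sequential machine teaching. *AISTATS*, 2019.

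[8] J. Liu and X. Zhu. The teaching dimension of linear learners. *Journal of Machine Learning Research*, 17:1–25, 2016.

[9] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. B. Smith, J. M. Rehg, and L. Song. Iterative machine teaching. *ICML*, 2017.

[10] W. Liu, B. Dai, X. Li, Z. Liu, J. M. Rehg, and L. Song. Towards black-box iterative machine teaching. *ICML*, 2018.

[11] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56(7):3491–3501, 2010.

[12] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[13] F. Rosenblatt. The perceptron: A probabilistic model for information storage and organization in the brain. *Psychological Review*, 65(6):386–408, 1958.

[14] Y. Wang, S. Jha, and K. Chaudhuri. An investigation of data poisoning defenses for online learning. arXiv:1905.12121, 2019.

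[15] X. Zhang, H. G. Ohannessian, A. Sen, S. Alfeld, and X. Zhu. Optimal teaching for online perceptrons. *NIPS Workshop on Constructive Machine Learning*, 2016.
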